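\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\todist}{\overset{d}{\to}}
\newcommand{\toprob}{\overset{p}{\to}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Proof of Asymptotic Normality for\\
Ill-Conditioned Random Weight Neural Network Sieves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
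A random weight neural network (RWNN) has one hidden layer, drawn at random and frozen, and a linear output layer fitted to data. Ballarin, Gonon and Grigoryeva proved that linear functionals of the ridge-regularized RWNN estimator are asymptotically Gaussian even though the feature covariance matrix degenerates. Their proof imports Rudelson's matrix law of large numbers and the control-neighbors theorem of Monte Carlo integration. We prove their theorem at full strength without either result. The proof is self-contained and consists of three short second-moment computations followed by Lindeberg's theorem. It also needs weaker hypotheses: the source function may be any bounded function, and the hidden weights may have any law with bounded support. The same computations give smooth-functional inference, and they justify studentization with no further moment or growth condition.
\end{abstract}

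\tableofcontents

\section{Introduction}

In a random weight neural network (RWNN), the $K$ hidden units are sampled before the data are seen, and training reduces to a linear regression on their outputs \citep{RR07}. Nearby hidden parameters give nearly identical regressors, so the covariance matrix of this regression approaches singularity as $K$ grows. \citet{BGG26}, henceforth BGG, showed that inference survives. Their main inferential result is a central limit theorem for linear functionals of the ridge estimator that requires nondegeneracy only in the direction of the functional. They state it for fixed features (their Theorem~4.6) and for RWNNs (their Corollary~4.3). This paper gives a simpler proof of both statements.

Gaussian limits for series estimators were developed by \citet{And91}, \citet{New97} and \citet{Hua03}. For general bases, the weaker growth conditions of later work come from operator-norm concentration of the empirical covariance matrix. \citet{BCCK15} use the inequality of \citet{Rud99}, which rests on the noncommutative Khintchine inequality. \citet{CC15} use the bounds of \citet{Tro12}, which rest on Lieb's concavity theorem. Other proofs of such concentration go through the Golden--Thompson inequality \citep{AW02,Oli10} or through symmetrization and trace moments \citep{Tro16}. BGG adapt the argument of \citet{BCCK15} to ridge regression. Theirs is the only earlier proof of the theorem that we know.

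The RWNN statement also needs an approximation rate faster than $K^{-1/2}$. For trainable hidden units, such rates go back to \citet{Mak96}, and for sampled units \citet{Bac17} gives bounds in terms of the spectrum of an integral operator. BGG obtain their rate from the control-neighbors rule of \citet{LPSZ25}. That rule is analyzed through leave-one-out Voronoi cells, and it calls for a H\"older source function and a regular sampling density.

Both imported theorems deliver more than the limit theorem uses. The empirical covariance matrix does not have to be close to its mean in operator norm. It is enough that it be bounded below and act accurately on one vector. A quadrature rule is not needed either, because only the distance from the target to the span of the features enters. These weaker facts have short direct proofs.

\subsection{Preview of contributions}

The proof has three components, which Table~\ref{tab:comparison} sets beside their counterparts in BGG.

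First, we bound the approximation error (Theorem~\ref{thm:approx}). We project out the span of half of the features and apply plain Monte Carlo with the other half. The projection removes any multiple of a feature it has seen, so the regularity of the source function plays no role.

Second, we bound the empirical covariance matrix from below (Lemma~\ref{lem:lower}). We multiply contractions built from resampled observations and average the product in two ways. Averaging over the resampling gives a power of a matrix built from the empirical covariance. Averaging one factor at a time shows that the product shrinks geometrically.

Third, we bound the conditional second-moment matrix of the normalized estimation error by a multiple of the identity (Lemma~\ref{lem:moment}). Testing this bound on one vector linearizes the estimator and gives the limit theorems (Theorems~\ref{thm:fixed} and~\ref{thm:rwnn}). Testing it on the sample points gives studentization, and taking its trace handles smooth functionals.

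The ridge normalization and the directional Rayleigh quotient are taken from BGG. Conditioning on the design and the closing Lindeberg step are standard in the series literature cited above. For fixed features BGG assume operator-norm stability outright, and there our gain is only a shorter linearization. The main saving is in the RWNN theorem, where stability and approximation have to be proved. We do not revisit their spectral, effective-dimension or sup-norm results.

\begin{table}[t]
\centering\small
\caption{Ingredients of the RWNN central limit theorem}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & BGG & This paper\\
\midrule
Approximation & Control-neighbors theorem (cited); small-ball estimates; Voronoi and indegree bounds on the weights & Variance of a sample mean; volume of disjoint balls\\
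\addlinespace
Stability & Rudelson's matrix law of large numbers (cited) & Second moment of a product; Jensen's inequality\\
\addlinespace
Linearization & Operator-norm perturbation of the inverse covariance matrix & Normal equations; one conditional second-moment bound\\
\addlinespace
Gaussian limit & Lindeberg's theorem & Lindeberg's theorem\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:approx} treats approximation, and Section~\ref{sec:inference} states the stability and inference results. Section~\ref{sec:conclusion} contains closing comments. The whole proof of the main theorem occupies Appendices~\ref{app:approx}, \ref{app:stability} and~\ref{app:clt}. The two corollaries are proved in Appendices~\ref{app:variance} and~\ref{app:smooth}.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a function $w$ of the regressor we put $w_i=w(X_i)$, and for real numbers $w_1,\dots,w_n$ we put $\|w\|_n^2=n^{-1}\sum_i w_i^2$. The design is $X_{1:n}=(X_1,\dots,X_n)$. The hidden parameters have law $P_\theta$, with expectation $\E_\theta$, and the first $K$ of them generate the $\sigma$-field $\mathcal F_K$. The symbols $\E$ and $\Prob$ treat the features as fixed. We say that $T\todist\mathcal N(0,1)$ \emph{conditionally, in $P_\theta$-probability}, if the Kolmogorov distance between $\mathcal N(0,1)$ and the law of $T$ given $\mathcal F_K$ is $o_{P_\theta}(1)$. Limits are taken as $n\to\infty$, and dependence on $n$ is usually suppressed.

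\section{Model and random weight neural network sieves}
\label{sec:model}

\subsection{Regression model and ridge estimator}

The observations $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, with $X\in\mathcal X\subseteq\R^d$ and $\E[Y^2]<\infty$. Write $h(x)=\E[Y\mid X=x]$ and $\epsilon=Y-h(X)$.

\begin{assumption}[Regression errors]
\label{ass:errors}
There are constants with $0<\underline\sigma^2\le\E[\epsilon^2\mid X]\le\overline\sigma^2<\infty$ almost surely.
\end{assumption}

Let $K=K_n\to\infty$ and $\lambda=\lambda_n>0$ be deterministic, and for each $n$ let $g:\mathcal X\to\R^K$ be a bounded measurable feature map. Put
\[
\Gamma=\E[g(X)g(X)^\top],\qquad
\Gamma_\lambda=\Gamma+\lambda I,\qquad
\widehat\Gamma_\lambda=\frac1n\sum_{i=1}^n g_ig_i^\top+\lambda I .
\]
The matrix $\Gamma$ may be singular. The ridge estimator is $\widehat h=g^\top\widehat\beta$, where $\widehat\beta=\widehat\Gamma_\lambda^{-1}n^{-1}\sum_i g_iY_i$. Let $\beta$ be the shortest vector for which $g^\top\beta$ is the $L^2(X)$ projection of $h$ on the span of the features, and set
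\[
\eta=h-g^\top\beta,\qquad \Delta=\|\eta\|_{L^2(X)} .
\]
By orthogonality, $\E[g(X)\eta(X)]=0$.

\subsection{RWNN features}

For $\theta=(A,B)\in\R^d\times\R$ and an activation function $\sigma$, let $\phi_\theta(x)=\sigma(A^\top x+B)$. The RWNN feature map is $g=(\phi_{\theta_1},\dots,\phi_{\theta_K})^\top$, where $\theta_1,\theta_2,\dots$ are i.i.d.\ with law $\pi$ and independent of the observations.

\section{Approximation properties of RWNNs}
\label{sec:approx}

We assume that $h$ is a mixture of hidden units with a bounded weight function.

\begin{assumption}[Bounded source condition]
\label{ass:source}
The domain is $\mathcal X=[-M,M]^d$, the activation $\sigma$ is $L_\sigma$-Lipschitz, and $\pi$ is supported in $\{\|\theta\|\le R\}$. There is a measurable $f$ with $|f|\le M_f$ such that
\[
h(x)=\int f(\theta)\phi_\theta(x)\,\mathrm d\pi(\theta),\qquad x\in\mathcal X .
\]
\end{assumption}

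Under this assumption, $\|\phi_\theta-\phi_{\theta'}\|_{L^2(X)}\le L_\phi\|\theta-\theta'\|$ with $L_\phi=L_\sigma\sqrt{1+dM^2}$.

\begin{theorem}[$L^2$ approximation]
\label{thm:approx}
Let Assumption~\ref{ass:source} hold, let $K\ge2$, and put $m=\lfloor K/2\rfloor$. Then the RWNN features satisfy
\[
\bigl(\E_\theta[\Delta^2]\bigr)^{1/2}\le 4RM_fL_\phi\,m^{-1/2-1/(d+1)} .
\]
In particular, $\Delta=O_{P_\theta}(K^{-1/2-1/(d+1)})$.
\end{theorem}

\begin{remark}[Comparison with control neighbors]
Theorem~3.1 of BGG gives the rate $K^{-1/2-\gamma/(d+1)}$ when $f$ is H\"older with exponent $\gamma\in(0,1]$ (their $\beta$) and $\pi$ has a regular density. Theorem~\ref{thm:approx} gives the best of these rates without either condition. Unlike their Lemma~3.3, it does not bound the output weights, and we will not need such a bound.

The devices in the proof are known. \citet{BCLY23} build a nearest-neighbor control variate from half of the sample, and \citet{HOL22} combine exact integration on a finite-dimensional space with Monte Carlo on the remainder. The disjoint-ball estimate is classical; see \citet[Chapter~2]{BD15}.
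\end{remark}

\section{Ridge-regularized RWNN inference}
\label{sec:inference}

The features are deterministic until Subsection~\ref{sec:rwnn}. Following BGG, we normalize by $\Gamma_\lambda$ and define
\begin{gather*}
v(x)=\Gamma_\lambda^{-1/2}g(x),\qquad
\xi=\sup_{x\in\mathcal X}\|v(x)\|,\qquad
Q=\Gamma_\lambda^{-1/2}\widehat\Gamma_\lambda\Gamma_\lambda^{-1/2},\\
Z=\sqrt n\,\Gamma_\lambda^{1/2}(\widehat\beta-\beta),\qquad
b=\sqrt n\,\lambda\Gamma_\lambda^{-1/2}\beta .
\end{gather*}
Thus $Z$ is the normalized estimation error and $b$ measures the ridge bias. The definitions give
\begin{equation}
\label{eq:Q}
Q=\frac1n\sum_{i=1}^n v_iv_i^\top+\lambda\Gamma_\lambda^{-1},
\qquad
I=\E[v_1v_1^\top]+\lambda\Gamma_\lambda^{-1}.
\end{equation}

\subsection{One-sided covariance stability}

We work on the event
\[
\mathcal E=\{Q\succeq I/8\},
\]
which depends only on the design. Its probability is controlled by the following lemma.

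\begin{lemma}[Lower tail]
\label{lem:lower}
Let $H_1,\dots,H_n$ be i.i.d.\ symmetric $K\times K$ matrices with $0\preceq H_i\preceq LI$ and $\E[H_i]=I$, and let $\overline H$ be their average. Then
\[
\Prob\bigl(\lambda_{\min}(\overline H)<1/8\bigr)\le Ke^{-n/(8L)} .
\]
Consequently, $\Prob(\mathcal E)\to1$ whenever $\xi^2\log(K)/n\to0$.
\end{lemma}

\begin{remark}[Relation to matrix Chernoff bounds]
The inequality is a weak form of the matrix Chernoff bound \citep{AW02,Tro12}. We prove it from scratch. The contraction step in the proof is the one used for the randomized Kaczmarz method by \citet{SV09}; see \citet{HNTW22} for general products of independent matrices. We have not seen elsewhere the resampling step that turns it into a bound for a sum.
\end{remark}

\subsection{Directional inference for linear functionals}

Substituting $Y_i=g_i^\top\beta+\eta_i+\epsilon_i$ in the definition of $\widehat\beta$ gives $\widehat\Gamma_\lambda(\widehat\beta-\beta)=n^{-1}\sum_ig_i(\epsilon_i+\eta_i)-\lambda\beta$. After multiplication by $\sqrt n\,\Gamma_\lambda^{-1/2}$, these normal equations read
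\begin{equation}
\label{eq:normal}
QZ=S_\epsilon+S_\eta-b,\qquad
S_\epsilon=\frac1{\sqrt n}\sum_{i=1}^n v_i\epsilon_i,\qquad
S_\eta=\frac1{\sqrt n}\sum_{i=1}^n v_i\eta_i .
\end{equation}
The summands of $S_\eta$ are independent and centered, so
\begin{equation}
\label{eq:Seta}
\E\|S_\eta\|^2=\E\bigl[\|v_1\|^2\eta_1^2\bigr]\le\xi^2\Delta^2 .
\end{equation}

\begin{lemma}[Conditional second moment]
\label{lem:moment}
Let Assumption~\ref{ass:errors} hold and put $\tau^2=8\overline\sigma^2+64\|S_\eta-b\|^2$. Then $\tau=O_P(1+\xi\Delta+\|b\|)$, and
\[
\E[ZZ^\top\mid X_{1:n}]\preceq\tau^2I\qquad\text{on }\mathcal E .
\]
\end{lemma}

Let $\alpha=\alpha_n\in\R^K\setminus\{0\}$ be a prescribed direction. For $\ell\in\{0,1\}$, define
\[
s_\ell^2=\E\bigl[(\alpha^\top\Gamma_\lambda^{-1}g_1)^2(\epsilon_1+\ell\eta_1)^2\bigr],\qquad
\kappa_\ell=\frac{\|\Gamma_\lambda^{-1/2}\alpha\|}{s_\ell},\qquad
T_\ell=\frac{\sqrt n\,\alpha^\top(\widehat\beta-\beta)}{s_\ell}.
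\]
Neither $\kappa_\ell$ nor $T_\ell$ depends on the length of $\alpha$. Uniform integrability is measured by
\[
u_\ell(t)=\sup_n\sup_{x\in\mathcal X}\E\bigl[(\epsilon+\ell\eta(x))^2\,\Ind\{|\epsilon+\ell\eta(x)|>t\}\bigm|X=x\bigr].
\]

\begin{theorem}[Directional asymptotic normality]
\label{thm:fixed}
Let Assumption~\ref{ass:errors} hold and fix $\ell\in\{0,1\}$. Suppose that $s_\ell>0$ for large $n$, that $u_\ell(t)\to0$ as $t\to\infty$, and that
\begin{equation}
\label{eq:rates}
\kappa_\ell\Bigl(\frac{\xi}{\sqrt n}+(1-\ell)\xi\Delta+\|b\|\Bigr)\to0 .
\end{equation}
Suppose also that one of the following holds:
\begin{itemize}
\item[(a)] $\|Q-I\|=o_P(1)$ and $\kappa_\ell\|Q-I\|(1+\xi\Delta)=o_P(1)$;
\item[(b)] $\xi^2\log(K)/n\to0$ and $\xi\Delta+\|b\|=O(1)$.
\end{itemize}
Then $T_\ell\todist\mathcal N(0,1)$.
\end{theorem}

\begin{remark}[Comparison with Theorem~4.6 of BGG]
Case~(a) is exactly their theorem. Our $\xi$, $Q-I$ and $s_\ell$ are their $\widetilde\xi_{K_n,\lambda}$, $A_{K_n,n,\lambda}$ and $\sigma^{(\ell)}_{K_n,\lambda}(\alpha)$. Their conditions (i), (iii) and (iv) together form \eqref{eq:rates}. Their standing stability hypothesis and condition (ii) form (a). Condition (v) is the lower bound in Assumption~\ref{ass:errors}, and (vi) says that $u_\ell(t)\to0$. Case~(b) makes no reference to $\|Q-I\|$, and it is the case we apply to networks.
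\end{remark}

\subsection{RWNN functional directions}
\label{sec:rwnn}

Now let $g$ be the RWNN feature map, and let $\alpha\ne0$ be $\mathcal F_K$-measurable. The directional Rayleigh quotient of BGG is
\[
\mathcal R=\frac{\alpha^\top\Gamma_\lambda^{-1}\Gamma\,\Gamma_\lambda^{-1}\alpha}{\alpha^\top\Gamma_\lambda^{-1}\alpha}\in[0,1].
\]

\begin{theorem}[Asymptotic normality for RWNNs]
\label{thm:rwnn}
Let Assumptions~\ref{ass:errors} and~\ref{ass:source} hold, and let $u_0(t)\to0$ as $t\to\infty$. Suppose that $P_\theta(\mathcal R>0)\to1$ and that
\begin{equation}
\label{eq:rwnn}
\frac{\xi^2\log(K)}{n}=o_{P_\theta}(1),\qquad
\mathcal R^{-1/2}\Bigl(\frac{\xi}{\sqrt n}+\frac{\xi}{K^{1/2+1/(d+1)}}+\|b\|\Bigr)=o_{P_\theta}(1).
\end{equation}
Then, for both $\ell\in\{0,1\}$, $T_\ell\todist\mathcal N(0,1)$ conditionally, in $P_\theta$-probability.
\end{theorem}

\begin{remark}[Comparison with Corollary~4.3 of BGG]
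Their corollary has the same conclusion and the same conditions on the errors. Its source function is $\gamma$-H\"older on a compact set, with $\gamma\in(0,1]$, so Assumption~\ref{ass:source} holds. It assumes the first part of \eqref{eq:rwnn}, together with
\[
\mathcal R^{-1/2}=O_{P_\theta}(1),\qquad
\xi=o_{P_\theta}\bigl(K^{1/2+\gamma/(d+1)}\bigr),\qquad
\|b\|=o_{P_\theta}(1).
\]
These imply the second part of \eqref{eq:rwnn}. Hence Theorem~\ref{thm:rwnn} contains their corollary. Their H\"older, regular-sampling and indegree assumptions are not needed, nor is their restriction $K^{1+2\gamma/(d+1)}=O(n)$.
\end{remark}

\subsection{Feasible inference}

With residuals $\widehat\epsilon_i=Y_i-\widehat h(X_i)$, the variance estimator of BGG is
\[
\widehat s^{\,2}=\frac1n\sum_{i=1}^n(\alpha^\top\widehat\Gamma_\lambda^{-1}g_i)^2\,\widehat\epsilon_i^{\,2}.
\]

\begin{corollary}[Studentization]
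\label{cor:variance}
Under the hypotheses of Theorem~\ref{thm:rwnn}, $\widehat s/s_\ell\toprob1$ under the joint law of data and features, for both $\ell\in\{0,1\}$. Moreover, $\sqrt n\,\alpha^\top(\widehat\beta-\beta)/\widehat s\todist\mathcal N(0,1)$ conditionally, in $P_\theta$-probability.
\end{corollary}

To studentize their limit theorem, BGG add bounded conditional fourth moments, a polynomial ridge schedule and further growth conditions (their Corollaries~4.4 and~4.5). Corollary~\ref{cor:variance} shows that the hypotheses of the limit theorem already suffice.

\subsection{Inference for smooth functionals}

Let $\Psi$ be a real functional defined at $h$ and on the RWNN sieves. Suppose that there is a continuous linear functional $\Psi'_h$ on $L^2(X)$ such that
\begin{equation}
\label{eq:smooth}
\Psi(\widetilde h)-\Psi(h)=\Psi'_h(\widetilde h-h)+O\bigl(\|\widetilde h-h\|_{L^2(X)}^2\bigr)
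\qquad\text{as }\|\widetilde h-h\|_{L^2(X)}\to0 .
\end{equation}

\begin{corollary}[Smooth functionals]
\label{cor:smooth}
Let $\alpha=(\Psi'_h(\phi_{\theta_k}))_{k\le K}$ be nonzero with $P_\theta$-probability tending to one, and let the hypotheses of Theorem~\ref{thm:rwnn} hold in this direction. Suppose that
\[
s_0^{-1}=O_{P_\theta}(1),\qquad
\sqrt n\,\Psi'_h(\eta)=o_{P_\theta}(1),\qquad
K^2=o(n),\qquad n=o\bigl(K^{2+4/(d+1)}\bigr).
\]
Then, for both $\ell\in\{0,1\}$, $\sqrt n\,(\Psi(\widehat h)-\Psi(h))/s_\ell\todist\mathcal N(0,1)$ conditionally, in $P_\theta$-probability.
\end{corollary}

This contains Corollary~4.7 of BGG, whose choice $n\asymp K^{2+2\gamma/(d+1)}$ lies in the permitted range.

\section{Conclusion}
\label{sec:conclusion}

Directional inference for ill-conditioned RWNN sieves can be justified by second moments and Lindeberg's theorem. The proof uses the covariance matrix only through a lower bound and its action on one vector, and it uses the network only through the distance from $h$ to the sieve. As in BGG, the conditions on $\xi$, $\mathcal R$ and the ridge bias $b$ remain hypotheses. Verifying them for a given activation and sampling law is a separate problem, which we have not addressed.

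\appendix

\section{Proof for RWNN approximation}
\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\mathsf P$ be the orthogonal projection of $L^2(X)$ onto $\{\phi_{\theta_1},\dots,\phi_{\theta_m}\}^\perp$, and let
\[
\overline h=\frac1m\sum_{k=m+1}^{2m}f(\theta_k)\phi_{\theta_k}.
\]
The function $\overline h+(I-\mathsf P)(h-\overline h)$ lies in the span of the features, so $\Delta\le\|\mathsf Ph-\mathsf P\overline h\|_{L^2(X)}$. Given $\theta_1,\dots,\theta_m$, the vector $\mathsf P\overline h$ is an average of $m$ i.i.d.\ vectors with mean $\mathsf Ph$. Bounding the variance by the second moment gives
\[
\E_\theta[\Delta^2]\le\frac{M_f^2}{m}\,\E_\theta\|\mathsf P\phi_{\theta_{m+1}}\|_{L^2(X)}^2 .
\]
For $k\le m+1$, let $\rho_k=\min\{\|\theta_k-\theta_j\|:j\le m+1,\ j\ne k\}$. Since $\mathsf P\phi_{\theta_{m+1}}=\mathsf P(\phi_{\theta_{m+1}}-\phi_{\theta_j})$ for every $j\le m$, we have $\|\mathsf P\phi_{\theta_{m+1}}\|_{L^2(X)}\le L_\phi\rho_{m+1}$.

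The open balls with centers $\theta_k$ and radii $\rho_k/2\le R$ are disjoint and lie in a ball of radius $2R$ in $\R^{d+1}$. Comparing volumes gives $\sum_k\rho_k^{d+1}\le(4R)^{d+1}$. The $\rho_k$ have a common law and $d+1\ge2$, so
\[
\E_\theta[\rho_{m+1}^2]\le\bigl(\E_\theta[\rho_{m+1}^{d+1}]\bigr)^{2/(d+1)}\le(4R)^2m^{-2/(d+1)} .
\]
Together these bounds give $\E_\theta[\Delta^2]\le(4RM_fL_\phi)^2m^{-1-2/(d+1)}$.
\end{proof}

\section{Proof for covariance stability}
\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $t=1/L\in(0,1]$ and $p=\lceil n/2\rceil$. Draw i.i.d.\ uniform indices $J_1,\dots,J_p$ from $\{1,\dots,n\}$, independently of the $H_i$, and define
\[
N_0=I,\qquad N_j=(I-tH_{J_j})N_{j-1}.
\]
Since $0\preceq I-tH_i\preceq I$, we have $(I-tH_i)^2\preceq I-tH_i$, and so
\[
\|N_j\|_F^2\le\tr\bigl(N_{j-1}^\top(I-tH_{J_j})N_{j-1}\bigr).
\]
Condition on the indices and matrices used before step $j$, which determine $N_{j-1}$. At least half of the $n$ indices are still unused. Their matrices still have mean $I$, and the others are positive semidefinite. Hence the conditional mean of $H_{J_j}$ is at least $I/2$. It follows that $\E\|N_j\|_F^2\le(1-t/2)\,\E\|N_{j-1}\|_F^2$.

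Averaging instead over the indices alone gives $\E[N_p\mid H_1,\dots,H_n]=(I-t\overline H)^p$. By Jensen's inequality,
\[
\E\|(I-t\overline H)^p\|_F^2\le\E\|N_p\|_F^2\le K(1-t/2)^p\le K(1-t/4)^{2p}.
\]
If $\lambda_{\min}(\overline H)<1/8$, then $\|(I-t\overline H)^p\|_F^2\ge(1-t/8)^{2p}\ge(1-t/4)^p$. By Markov's inequality, this has probability at most $K(1-t/4)^p\le Ke^{-n/(8L)}$.

For the last assertion, take $H_i=v_iv_i^\top+\lambda\Gamma_\lambda^{-1}$. By \eqref{eq:Q}, $\overline H=Q$, $\E[H_i]=I$ and $(1-\xi^2)I\preceq H_i\preceq(1+\xi^2)I$. If $\xi^2\le1/2$, then $\mathcal E$ always holds. Otherwise we may take $L=3\xi^2$, and $Ke^{-n/(24\xi^2)}\to0$.
\end{proof}

\section{Proofs for directional and smooth functional inference}
\label{app:inference}

We use Chebyshev's inequality in its conditional form. If $\E[W^2\mid X_{1:n}]\le V$ on $\mathcal E$, where $V\ge0$, then $\Prob(|W|>\delta)\le\Prob(\mathcal E^c)+\E[\min(1,V/\delta^2)]$. Thus $W=o_P(1)$ whenever $\Prob(\mathcal E)\to1$ and $V=o_P(1)$.

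\subsection{Linearization and directional asymptotic normality}
\label{app:clt}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The order of $\tau$ follows from \eqref{eq:Seta}. Given $X_{1:n}$, the vector $S_\epsilon$ is centered, with covariance at most $\overline\sigma^2Q$ by \eqref{eq:Q}. By \eqref{eq:normal}, $Z$ therefore has conditional mean $Q^{-1}(S_\eta-b)$ and conditional covariance at most $\overline\sigma^2Q^{-1}$. On $\mathcal E$ we have $\|Q^{-1}\|\le8$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put
\[
a=\Gamma_\lambda^{-1/2}\alpha/s_\ell,\qquad
r_i=a^\top v_i,\qquad
U_i=r_i(\epsilon_i+\ell\eta_i),\qquad
z=(Q-I)a .
\]
Then $\|a\|=\kappa_\ell$ and $|r_i|\le\kappa_\ell\xi$. The $U_i$ are i.i.d.\ with mean $0$ and variance $1$. Since $\E[(\epsilon_1+\ell\eta_1)^2\mid X_1]\ge\underline\sigma^2$, we also have $\E[r_1^2]\le\underline\sigma^{-2}$. Now $T_\ell=a^\top Z=a^\top QZ-z^\top Z$, so \eqref{eq:normal} gives
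\begin{equation}
\label{eq:linear}
T_\ell=\frac1{\sqrt n}\sum_{i=1}^nU_i+a^\top\bigl((1-\ell)S_\eta-b\bigr)-z^\top Z .
\end{equation}

The first term tends to $\mathcal N(0,1)$ by Lindeberg's theorem, because for each $\delta>0$, by \eqref{eq:rates},
\begin{equation}
\label{eq:lindeberg}
\Lambda_n(\delta):=\E\bigl[U_1^2\,\Ind\{|U_1|>\delta\sqrt n\}\bigr]
\le\E[r_1^2]\;u_\ell\Bigl(\frac{\delta\sqrt n}{\kappa_\ell\xi}\Bigr)\to0 .
\end{equation}
The second term is $o_P(1)$ by \eqref{eq:Seta} and \eqref{eq:rates}.

For the third term, $z$ depends only on the design, so Lemma~\ref{lem:moment} gives $\E[(z^\top Z)^2\mid X_{1:n}]\le\tau^2\|z\|^2$ on $\mathcal E$. It remains to check that
\[
\Prob(\mathcal E)\to1\qquad\text{and}\qquad\|z\|\,(1+\xi\Delta+\|b\|)=o_P(1).
\]
In case~(a), both follow from the hypotheses, since $\|z\|\le\kappa_\ell\|Q-I\|$ and $\kappa_\ell\|b\|\to0$. In case~(b), the first is Lemma~\ref{lem:lower}. For the second, \eqref{eq:Q} shows that $z=n^{-1}\sum_i(v_ir_i-\E[v_ir_i])$, and therefore
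\[
\E\|z\|^2\le\frac{\xi^2\,\E[r_1^2]}{n}\le\frac{\xi^2}{n\underline\sigma^2}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rwnn}]
Assumption~\ref{ass:errors} gives $s_0^2\ge\underline\sigma^2\alpha^\top\Gamma_\lambda^{-1}\Gamma\,\Gamma_\lambda^{-1}\alpha$, that is, $\kappa_0\le\underline\sigma^{-1}\mathcal R^{-1/2}$. Also $1\le\mathcal R^{-1/2}$. By Theorem~\ref{thm:approx} and \eqref{eq:rwnn},
\[
D_n:=\frac{\xi^2\log(K)}{n}+(1+\kappa_0)\Bigl(\frac\xi{\sqrt n}+\xi\Delta+\|b\|\Bigr)=o_{P_\theta}(1),
\]
where $D_n=\infty$ if $s_0=0$. Hence every subsequence has a further subsequence along which $D_n\to0$ for almost every realization of the hidden parameters. Fix such a realization. The observations are independent of it, so Theorem~\ref{thm:fixed}(b) gives $T_0\todist\mathcal N(0,1)$ along that subsequence. The same holds for $T_1$, because $\E[\epsilon\mid X]=0$ implies
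\begin{equation}
\label{eq:ratio}
0\le\frac{s_1^2}{s_0^2}-1=\frac{\E\bigl[(\alpha^\top\Gamma_\lambda^{-1}g_1)^2\eta_1^2\bigr]}{s_0^2}\le(\kappa_0\xi\Delta)^2\to0 .
\end{equation}
So every subsequence has a further subsequence along which the conditional Kolmogorov distances tend to zero almost surely. This is convergence in $P_\theta$-probability.
\end{proof}

\subsection{Variance estimation and studentization}
\label{app:variance}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
By the same subsequence argument, we may treat the features as fixed, with $D_n\to0$. We use the notation of the proof of Theorem~\ref{thm:fixed}(b) with $\ell=0$. That proof gives $\Prob(\mathcal E)\to1$, $\tau=O_P(1)$, $\|z\|=o_P(1)$ and $\|r\|_n=O_P(1)$.

Put $\widehat r_i=a^\top Q^{-1}v_i=r_i-z^\top Q^{-1}v_i$, so that $\widehat s/s_0=\|\widehat r\,\widehat\epsilon\|_n$. On $\mathcal E$,
\[
|\widehat r_i|\le8\kappa_0\xi,\qquad
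\|\widehat r-r\|_n^2\le z^\top Q^{-1}z\le8\|z\|^2,
\]
and in particular $\|\widehat r\|_n=O_P(1)$. Since $\widehat\epsilon_i=\epsilon_i+\eta_i-n^{-1/2}v_i^\top Z$,
\[
\widehat r_i\widehat\epsilon_i-U_i=(\widehat r_i-r_i)\epsilon_i+\widehat r_i\eta_i-n^{-1/2}\,\widehat r_i\,v_i^\top Z .
\]
Applying Lemma~\ref{lem:moment} to the last term, we obtain on $\mathcal E$
\[
\frac13\,\E\bigl[\|\widehat r\,\widehat\epsilon-U\|_n^2\bigm|X_{1:n}\bigr]
\le8\overline\sigma^2\|z\|^2+64\kappa_0^2\xi^2\|\eta\|_n^2+\frac{\xi^2\tau^2}{n}\|\widehat r\|_n^2 .
\]
The right-hand side is $o_P(1)$, since $\E\|\eta\|_n^2=\Delta^2$ and $D_n\to0$. Hence $\widehat s/s_0=\|U\|_n+o_P(1)$.

Finally, split $U_i^2$ according to whether $|U_i|\le\delta\sqrt n$. The average of the truncated parts has variance at most $\delta^2$, and the average of the remaining parts has mean $\Lambda_n(\delta)$. Therefore $\E\bigl|\|U\|_n^2-1\bigr|\le\delta+2\Lambda_n(\delta)$ for every $\delta>0$, and \eqref{eq:lindeberg} gives $\widehat s/s_0\toprob1$. The other claims follow from \eqref{eq:ratio} and Slutsky's theorem.
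\end{proof}

\subsection{Smooth-functional inference}
\label{app:smooth}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
By Theorem~\ref{thm:approx} and the hypotheses,
\[
D_n':=(1+s_0^{-1})\Bigl(\sqrt n\,|\Psi'_h(\eta)|+\sqrt n\,\Delta^2+\frac K{\sqrt n}\Bigr)=o_{P_\theta}(1).
\]
We may again treat the features as fixed, now with $D_n+D_n'\to0$. Taking the trace in Lemma~\ref{lem:moment} gives $\|Z\|^2=O_P(K)$. By orthogonality and $\Gamma\preceq\Gamma_\lambda$,
\[
\|\widehat h-h\|_{L^2(X)}^2\le\Delta^2+\frac{\|Z\|^2}{n}=O_P\Bigl(\Delta^2+\frac Kn\Bigr)=o_P(1).
\]
Since $\Psi'_h(\widehat h-h)=\alpha^\top(\widehat\beta-\beta)-\Psi'_h(\eta)$, expansion \eqref{eq:smooth} yields
\[
\frac{\sqrt n\,\bigl(\Psi(\widehat h)-\Psi(h)\bigr)}{s_0}=T_0+O_P(D_n')\todist\mathcal N(0,1).
\]
The case $\ell=1$ follows from \eqref{eq:ratio}.
\end{proof}

\end{document}
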